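\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[Fractal connectivity in high dimension]{Fractal connectivity in high dimension:\\ how much can be gained by pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Hadamard fractional Brownian motion, the correlation between two components fades with the scale $a$ as $a^{-\delta}$. Fractal connectivity means $\delta=0$. We determine how far pairwise inference on $\delta$ can be improved by pooling $m$ components observed on $[0,n]$, with unknown correlations and marginal Hurst exponents. We assume that the normalized spectral matrix has bounded eigenvalues and that scaling holds up to a relative error $O(a^{-\varpi})$, for a known $\varpi$ exceeding both $1/2$ and twice the largest admissible Hurst exponent. If the squared correlation parameters sum to at least $Q$, the minimax rate for a departure $\delta$ common to all pairs is
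\[
N^{-\varpi/(2\varpi+2\delta+1)},\qquad N=\min\{nQ,(nQ/m)^2\}.
\]
The lower bound holds in every dimension, for $Q$ up to a small multiple of $m$, which is the feasible range up to a constant. When $N\to\infty$ and $m$ grows at most polynomially, a wavelet estimator attains it without knowledge of $\delta$ or $Q$. For $Q$ a small multiple of $m$ and $m\ge n$, pooling therefore doubles the exponent of the rate, even when no pair can be distinguished from an independent pair. Further components bring no gain in the worst case. The same $N$ gives the separation rate for testing fractal connectivity against unequal departures that carry a fixed share of the correlation. Band-limited analysis on a fixed number of consecutive octaves cannot reach the doubled exponent. The lower bounds rest on a dimension-free information inequality for Gaussian samples linked by an unknown rotation.
\end{abstract}

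\maketitle

\section{Introduction}

\subsection{Scale invariance in large systems}
Scale-free signals are often recorded by many sensors at once, as in brain imaging \cite{CAH}. Each component has its own Hurst exponent, which governs the growth of its wavelet variance across scales. Such power laws usually hold only at coarse scales. The fine scales are therefore discarded, and exponents are estimated more slowly than $n^{-1/2}$. For one long memory series whose spectrum is a power law up to a relative error $O(|x|^\varpi)$, the best rate is $n^{-\varpi/(2\varpi+1)}$ \cite{GRS}.

\subsection{Fractal connectivity}
Two components are fractally connected when their cross-exponent is the mean of their own exponents, so that their wavelet correlation settles to a constant \cite{ABMB,WSAA}. Otherwise the correlation decays as $a^{-\delta}$ for some $\delta>0$. This is also known as a power law in coherency, for which Fourier estimators were studied in \cite{SH,Kr}.

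Wendt, Didier, Combrexelle and Abry \cite{WDCA} introduced Hadamard fractional Brownian motion (HfBm) to model such departures. They estimated $\delta$ by log-regression over a fixed number of octaves near a scale $a(n)$, and derived a test of $\delta=0$. Their central limit theorem has rate $a(n)^{\delta+1/2}/\sqrt n$ and requires $a(n)^{2\varpi+1}/n\to\infty$. This rate is slower than
\begin{equation}\label{e:old}
n^{-(\varpi-\delta)/(2\varpi+1)}.
\end{equation}
In that work the dimension is fixed, the correlations are fixed and nonzero, and each pair is analyzed on its own.

\subsection{High-dimensional scaling}
An $m$-variate signal has about $m^2/2$ pairs, which suggests a large gain from pooling. However, every pair brings an unknown correlation of unknown sign, and every component brings an unknown Hurst exponent. Moreover, in the absence of a dominant common factor, typical correlations are $O(m^{-1/2})$. For $m\gg n$ they lie below the noise level at every scale.

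The high-dimensional literature on scaling addresses other questions. Baek, D\"uker and Pipiras \cite{BDP} estimate sparse long-run variance and precision matrices, in a model with no free cross-exponents. Wavelet random matrices are used in \cite{ADOW} to estimate the distribution of the Hurst exponents of mixed sources. For i.i.d.\ vectors, Cai and Ma \cite{CM} showed that a covariance matrix can be distinguished from the identity once their squared Frobenius distance is large compared with $m/n$. We know of no earlier rates or lower bounds for departures from fractal connectivity in growing dimension.

\subsection{Goals, contributions and outline}
Our goal is to find the exact order of the gain from pooling. We work with HfBm whose normalized spectral matrix has bounded eigenvalues, and with a known $\varpi>\max\{1/2,2h_{\max}\}$ (Section~\ref{s:model}). If the squared correlation parameters sum to at least $Q$, the answer depends on the effective sample size
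\begin{equation}\label{e:N}
N=\min\{nQ,\ (nQ/m)^2\}.
\end{equation}

First, for $Q$ at most a small constant $\kappa$ times $m$, we show that no method estimates a common departure $\delta$ faster than $N^{-\varpi/(2\varpi+2\delta+1)}$ (Section~\ref{s:lower}). Second, in the same section, we prove a stronger bound for band-limited methods confined to a fixed number of consecutive octaves. We also show that a strong common factor can cancel the gain. Third, for $N\to\infty$ and polynomially growing $m$, we construct an estimator and a confidence interval that attain the first bound with no logarithmic loss (Section~\ref{s:est}). Fourth, in the same regime, we give a rate-optimal test of fractal connectivity against departures that may differ across pairs but carry a fixed share of the correlation (Section~\ref{s:test}). Table~\ref{t:rates} compares the rates. The proofs are collected in the Appendix.

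\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
 & exponent of $1/n$ & $\varpi=2,\ \delta=0$\\\hline
one pair, as in \cite{WDCA} & $\le(\varpi-\delta)/(2\varpi+1)$ & $\le 2/5$\\
minimax, $m$ fixed & $\varpi/(2\varpi+2\delta+1)$ & $2/5$\\
fixed window of octaves, $m\ge n$ & $\le\varpi/(\varpi+2\delta+1)$ & $\le 2/3$\\
minimax, $n\le m\le n^\gamma$ & $2\varpi/(2\varpi+2\delta+1)$ & $4/5$\\\hline
\end{tabular}
\medskip
\caption{\label{t:rates}\textbf{Rates for a common departure.} In the last three rows $Q=\kappa m$. The number $\gamma\ge1$ is arbitrary and fixed.}
\end{table}

\section{Hadamard fractional Brownian motion in high dimension}\label{s:model}

Following \cite{WDCA}, an HfBm is a centered Gaussian process $B=(B_1,\dots,B_m)^*$ with
\[
\E[B(t)B(t')^*]=\int_\R\frac{(e^{itx}-1)(e^{-it'x}-1)}{x^2}\,f(x)\,dx,
\]
where $f(x)$ is symmetric, positive semidefinite and of the form
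\[
f_{pq}(x)=\rho_{pq}\sigma_p\sigma_q|x|^{1-2h_{pq}}g_{pq}(x).
\]
Here $\sigma_q>0$, $|\rho_{pq}|\le1$ and $\rho_{qq}=1$. We write $h_q=h_{qq}$ and
\[
\delta_{pq}=h_p+h_q-2h_{pq},\qquad
R(x)=\big(\rho_{pq}|x|^{\delta_{pq}}g_{pq}(x)\big)_{p,q},\qquad
Q_f=\sum_{p\ne q}\rho_{pq}^2 .
\]
Thus $R$ is the spectral matrix with the marginal power laws divided out. The data are the path $\{B(t)\}_{0\le t\le n}$, observed in continuous time as in the asymptotic theory of \cite{WDCA}.

Throughout, we fix known constants
\[
0<h_{\min}<h_{\max}<1,\qquad \varpi>\max\{1/2,2h_{\max}\},\qquad L\ge2,\qquad \Lambda\ge2,
\]
and put $\bar\delta=2(h_{\max}-h_{\min})$. Note that $\bar\delta<\min\{2,\varpi\}$.

\medskip
\noindent{\sc Assumption (A1)}: $h_{pq}\in[h_{\min},h_{\max}]$ for all $p,q$.

\smallskip
\noindent{\sc Assumption (A2)}: each $g_{pq}\in C^2(\R)$ is real and even, and
\[
|(g_{pq}-1)^{(l)}(x)|\le L\min\{|x|,1\}^{\varpi-l},\qquad x\neq0,\quad l=0,1,2.
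\]

\noindent{\sc Assumption (A3)}: the eigenvalues of $R(x)$ are at most $\Lambda$ for all $x\ne0$.

\begin{definition}
$\HH_m$ is the set of $m$-variate HfBm spectra satisfying (A1)--(A3). The subset $\HH_m(Q,\delta)$ consists of those with $Q_f\ge Q$ and with $\delta_{pq}=\delta$ whenever $p\ne q$ and $\rho_{pq}\ne0$. With $N$ as in \eqref{e:N}, we set
\[
r_\delta=\max\{1,N\}^{-\varpi/(2\varpi+2\delta+1)}.
\]
\end{definition}

In particular, $\HH_m(Q,0)$ is the hypothesis of fractal connectivity.

\begin{remark}\label{r:class}
Assumptions (A1) and (A2) are uniform versions of those in \cite{WDCA}, where $\varpi>2h_{\max}$ is also required. Assumption (A3) bounds the stability measure used in \cite{BDP}, and imposes no sparsity. Letting $x\to0$ in (A3) shows that $\delta_{pq}\in[0,\bar\delta]$ whenever $\rho_{pq}\neq0$. Choosing $x_0>0$ with $Lx_0^\varpi=1/2$ gives
\[
x_0^4\,Q_f/4\le\|R(x_0)\|_F^2\le\Lambda^2m,
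\]
where $\|\cdot\|_F$ is the Frobenius norm. Hence $Q_f=O(m)$.
\end{remark}

\begin{example}\label{ex:had}
Let $m=2\nu$. Take $\nu$ independent copies $(X_k,Y_k)$ of a bivariate HfBm with spectrum
\begin{equation}\label{e:pair}
|x|^{1-2h}\begin{pmatrix}1&s(x)\\ s(x)&1\end{pmatrix},
\end{equation}
where $s(x)=\theta|x|^\delta\chi(x)$, $\chi$ is a smooth cutoff and $|s|\le1/2$. For an orthogonal $\nu\times\nu$ matrix $O$, the process $(X,OY)$ is an HfBm with
\begin{equation}\label{e:RO}
R(x)=I+s(x)\begin{pmatrix}0&O^*\\ O&0\end{pmatrix},\qquad Q_f=\theta^2m .
\end{equation}
If $\nu$ is a power of $2$, we can choose $O$ with all entries equal to $\pm\nu^{-1/2}$. Then every pair of components is within total variation $O(\sqrt{n/m})$ of a pair of independent fractional Brownian motions on $[0,n]$, by Lemmas~\ref{l:rot}(i) and \ref{l:HS} below. For $m\gg n$, the test of \cite{WDCA} thus behaves on each pair as it would on independent components, whatever the value of $\delta$.
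\end{example}

\section{Lower bounds}\label{s:lower}

A test is a measurable function $\phi$ of the data with values in $[0,1]$. We put $\kappa=10^{-4}$, a value which we have not tried to optimize.

\subsection{Arbitrary procedures}

\begin{theorem}\label{t:lower}
Fix $\delta\in[0,\bar\delta)$ and $\beta\in(0,1)$. There is $\eta>0$ such that the following holds for all $n\ge1$, $m\ge2$ and $0<Q\le\kappa m$. With $\eps=\eta r_\delta$, every test satisfies
\begin{equation}\label{e:lower}
\sup_{f\in\HH_m(Q,\delta)}\E_f\phi+\sup_{f\in\HH_m(Q,\delta+\eps)}\E_f(1-\phi)\ge1-\beta .
\end{equation}
Consequently, over these two classes, every estimator of the common departure has worst-case probability at least $(1-\beta)/2$ of an error of at least $\eps/2$.
\end{theorem}

If $nQ/m$ stays bounded, uniformly consistent estimation is thus impossible. For $Q=\kappa m$, the effective sample size is of order $n\min\{m,n\}$, so it stops growing at $m\approx n$.

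\begin{remark}
The proof changes the exponent only below a small frequency, as in \cite{GRS}, and draws the matrix $O$ of Example~\ref{ex:had} from the Haar measure. Only the Gram matrices of $X$ and $Y$ then matter. They have about $n^2$ relevant entries however large $m$ is, which suggests the saturation.

Unknown rotations also appear in Procrustes matching \cite{NSX,WH}. In \cite{WH}, a second moment against the independent model is bounded uniformly in the size of the rotation. A comparison with independence is not enough here, because both hypotheses are far from independence when $N$ is large. Lemma~\ref{l:rot} compares two correlated models directly. It uses an integration by parts along rotations of two coordinates at a time, the elementary moves of Kac's walk \cite{Kac}, followed by Hoeffding's decomposition \cite{Ho}.
\end{remark}

\subsection{Procedures based on a window of octaves}

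\begin{definition}
Fix $b\ge1$. A \emph{window procedure} chooses a nonrandom scale $a\ge1$ and uses only at most $bn/a$ vectors $\int_\R\psi_i(t)B(t)\,dt$. The $\psi_i$ are real Schwartz functions whose Fourier transforms vanish outside $\{1/(ba)\le|x|\le b/a\}$. These choices may depend on $n$, $m$, $Q$ and $\delta$.
\end{definition}

This is the scheme of \cite{WDCA} with a band-limited wavelet in place of a compactly supported one. It allows any processing of the coefficients, jointly over all components.

\begin{theorem}\label{t:window}
Fix $\delta\in[0,\bar\delta)$, $\beta\in(0,1)$ and $b\ge1$. There is $\eta>0$ such that, whenever $m\ge4$ and $m/n\le Q\le\kappa m$, every window test satisfies \eqref{e:lower} with
\begin{equation}\label{e:window}
\eps=\eta\max\Big\{(nQ)^{-\varpi/(2\varpi+2\delta+1)},\ (nQ/m)^{-\varpi/(\varpi+2\delta+1)}\Big\}.
\end{equation}
\end{theorem}

For $Q=\kappa m$ and $m\ge n$, the bound \eqref{e:window} exceeds $r_\delta$ by a power of $n$.

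\subsection{A strong common factor}

The gains obtained in Sections~\ref{s:est} and \ref{s:test} fail if (A3) is dropped.

\begin{proposition}\label{p:factor}
For each $\beta\in(0,1)$ there is $\eta>0$ with the following property. For $m=n\ge4$, there are two HfBm satisfying \textup{(A1)}, \textup{(A2)} and $Q_f\ge m/8$ whose laws on $[0,n]$ are within total variation $\beta$. One is fractally connected, and the other has the common departure $\eta n^{-\varpi/(2\varpi+1)}$.
\end{proposition}

\section{Wavelet-based estimation and confidence intervals}\label{s:est}

\subsection{Staggered wavelet coherence}
Let $\psi\ne0$ be a real Schwartz function such that $\widehat\psi(x)=\int e^{itx}\psi(t)dt$ vanishes outside $\{1\le|x|\le2\}$. From now on, $c,C>0$ and the constants implied by $\asymp$ depend only on $h_{\min},h_{\max},\varpi,L,\Lambda$ and $\psi$, unless indicated otherwise. Put
\begin{gather}\label{e:d}
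d_q(j,k)=2^{-j}\int_0^n\psi\big(2^{-j}(t-n/2)-k\big)B_q(t)\,dt,\\
S_{pq}(j,K)=\frac1K\sum_{k=1}^Kd_p(j,k)d_q(j,k).\notag
\end{gather}

\begin{definition}
The \emph{staggered coherence} $\Gamma(j,K)$ is the $m\times m$ matrix with zero diagonal and
\[
\Gamma_{pq}(j,K)=\frac{S_{pq}(j,K)}{\sqrt{S_{pp}(j+1,K)\,S_{qq}(j+2,K)}},\qquad p\ne q .
\]
\end{definition}

A superscript $\circ$ marks quantities for which the integral in \eqref{e:d} is taken over $\R$. These serve only in the analysis. Let $j_0$ be the least integer with $L2^{(1-j_0)\varpi}\le1/2$, and write $\langle A,M\rangle=\tr(A^*M)$.

\begin{proposition}\label{p:mom}
There is a constant $K_0$ such that the following holds for all $m\ge2$, $f\in\HH_m$, $j\ge j_0$ and $K\ge K_0$.
\begin{itemize}
\item[(i)] For $p\ne q$,
\[
\E\Gamma^\circ_{pq}(j,K)=\rho_{pq}\,2^{-j\delta_{pq}}\,\omega_{pq}(K)\,\vartheta_{pq}(j,K).
\]
Here $\omega_{pq}(K)\in[c,C]$ does not depend on $j$, while $\vartheta_{pq}(j,K)\in[1/3,3]$ and $|\vartheta_{pq}(j,K)-1|\le C2^{-j\varpi}$.
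\item[(ii)] $\Var\langle A,\Gamma^\circ(j,K)\rangle\le C\|A\|_F^2/K$ for every nonrandom matrix $A$.
\item[(iii)] $\Gamma^\circ(j,K)$ and $\Gamma^\circ(j',K')$ are independent if $|j-j'|\ge3$.
\end{itemize}
\end{proposition}

\begin{remark}
Normalizing by estimated variances creates a bias that does not average out over components, as in the problem of Neyman and Scott \cite{NS}. With three distinct octaves, the expectation factorizes and this bias is absorbed into $\omega_{pq}(K)$. It then cancels when two scales are compared using the \emph{same} number $K$ of coefficients.
\end{remark}

\subsection{Definition of the estimator}
Fix $\xi\in(2/(2\varpi+1),1)$. Put $j_1=j_0+3$, $J=\lfloor\xi\log_2n\rfloor$ and $n_j=\lfloor2^{-j-5}n\rfloor$. For $j_1\le j\le J$, define
\begin{equation}\label{e:T}
T_j=\langle\Gamma(j_0,n_{j_0}),\Gamma(j,n_j)\rangle,\qquad
T_j'=\langle\Gamma(j_0,n_{j_0}),\Gamma(j+1,n_j)\rangle .
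\end{equation}
The noise level and the working octave are chosen from the data:
\[
\widehat\tau=\Big(\frac{|T_{j_1}|}{n}+\frac{m^2}{n^2}\Big)^{1/2},\qquad
\widehat\jmath=\min\{j\in[j_1,J]:T_j\le2^{j(\varpi+1/2)}\widehat\tau\},
\]
with $\min\emptyset=J$. The estimator is
\[
\widehat\delta=\log_2\big(T_{\widehat\jmath}/T'_{\widehat\jmath}\big),
\]
and it is set to $0$ if the ratio is not a positive number.

\begin{remark}
The scaling error at the fixed fine octave $j_0$ is of order one. This does no harm, because that octave only supplies weights for the pairs, and the weights are the same in $T_j$ and $T_j'$. The fine scale plays the role of a split-sample instrument \cite{AK}. Inner products of independent covariance estimates are a standard device in high-dimensional testing \cite{LC,CM}.
\end{remark}

\subsection{Asymptotic performance}
We consider sequences $m=m(n)\ge2$ and $Q=Q(n)$ such that
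\begin{equation}\label{e:regime}
m\le n^\gamma\ \text{ for some fixed }\gamma>0,\qquad nQ/m\to\infty .
\end{equation}
The second condition is equivalent to $N\to\infty$.

\begin{theorem}\label{t:upper}
Assume \eqref{e:regime}. For each $\beta\in(0,1)$ there is $z>0$, depending only on $\beta$, $\psi$ and the constants of the class, such that
\[
\liminf_{n\to\infty}\ \inf_{0\le\delta\le\bar\delta}\ \inf_{f\in\HH_m(Q,\delta)}
P_f\Big(|\widehat\delta-\delta|\le z2^{-\widehat\jmath\varpi}\le Cz\,r_\delta\Big)\ge1-\beta .
\]
\end{theorem}

By Theorems~\ref{t:lower} and \ref{t:upper}, $r_\delta$ is the minimax rate near each $\delta\in[0,\bar\delta)$ under \eqref{e:regime} and $Q\le\kappa m$. The interval $\widehat\delta\pm z2^{-\widehat\jmath\varpi}$ has uniform asymptotic coverage and a length of this order. Neither $\delta$ nor $Q$ enters its construction.

\section{Statistical test for fractal connectivity}\label{s:test}

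\subsection{Procedure}
We now let the departures differ across pairs. For $\pi_0\in(0,1]$, consider the alternative
\[
\mathcal A_m(Q,\pi_0,\eps)=\Big\{f\in\HH_m:\ Q_f\ge Q,\ \sum_{p\ne q:\ \delta_{pq}\ge\eps}\rho_{pq}^2\ge\pi_0Q_f\Big\}.
\]
The departing pairs are not known. Put
\[
\widetilde\jmath=\min\{j\in[j_1,J]:T_{j_1}\le2^{j(\varpi+1/2)}\widehat\tau\},\qquad
\phi_z=\mathbf 1\big\{T_{\widetilde\jmath}-T'_{\widetilde\jmath}>z\,2^{\widetilde\jmath/2}\,\widehat\tau\big\}.
\]
A one-sided test suffices, because the departures are nonnegative and cannot offset each other.

\subsection{Level and power}

\begin{theorem}\label{t:test}
Assume \eqref{e:regime}. For each $\beta\in(0,1)$ there is $z>0$, depending only on $\beta$, $\psi$ and the constants of the class, such that
\[
\limsup_{n\to\infty}\sup_{f\in\HH_m(Q,0)}\E_f\phi_z\le\beta,
\]
and such that for each $\pi_0\in(0,1]$ there is $M>0$ with
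\[
\limsup_{n\to\infty}\sup_{f\in\mathcal A_m(Q,\pi_0,Mr_0)}\E_f(1-\phi_z)\le\beta .
\]
\end{theorem}

Since $\mathcal A_m(Q,\pi_0,\eps)$ contains $\HH_m(Q,\eps)$, Theorem~\ref{t:lower} gives the converse for $Q\le\kappa m$. The minimax separation rate is then $r_0=N^{-\varpi/(2\varpi+1)}$.

\section{Conclusion}

For HfBm with bounded normalized spectrum and $Q=\kappa m$, a network with unknown correlations is worth, in the worst case, about $\min\{m,n\}$ independent copies of one correlated pair. Pooling can thus double the exponent of the rate for a common departure, and can do no more. The doubled rate is faster than $n^{-1/2}$ when $\varpi>\delta+1/2$. It is reached by using the fine scales, which scaling analysis normally discards, to learn the correlation pattern.

Our results concern rates. The critical values are conservative, and we have not studied finite sample performance. The upper bounds assume a known $\varpi$, continuous observation and polynomial growth of $m$. Sharp constants, and the minimax rate when $\Lambda$ grows with $m$, remain open.

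\appendix
\bigskip
\noindent\textbf{Appendix: proofs}

\medskip
Parts A, B and C prove the results of Sections~\ref{s:lower}, \ref{s:est} and \ref{s:test}. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$, $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms of random variables.

\section{Section \ref{s:lower}}

\subsection{General results}

\begin{lemma}\label{l:rot}
Let $\Theta_0,\Theta_1$ be real $d\times d$ matrices with $\|\Theta_i\|\le1/2$. Under $P_i$, let $(x_k,y_k)$, $k=1,\dots,\nu$, be i.i.d.\ centered Gaussian vectors with
\[
\E x_kx_k^*=\E y_ky_k^*=I,\qquad \E x_ky_k^*=\Theta_i .
\]
Let $X,Y$ be the $\nu\times d$ matrices with rows $x_k^*,y_k^*$, and let $\phi(X,Y)$ be a test.
\begin{itemize}
\item[(i)] $|\E_1\phi-\E_0\phi|\le2\sqrt\nu\,\|\Theta_1-\Theta_0\|_F$.
\item[(ii)] If $\nu\ge2$ and $\phi(X,OY)=\phi(X,Y)$ for all orthogonal $O$, then
\[
|\E_1\phi-\E_0\phi|\le22\max\{\|\Theta_0\|_F,\|\Theta_1\|_F\}\,\|\Theta_1-\Theta_0\|_F .
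\]
\end{itemize}
\end{lemma}

\begin{proof}
Put $D=\Theta_1-\Theta_0$ and $\Theta=\Theta_0+tD$, $t\in[0,1]$. Expectations below are taken under $\Theta$. Let $\Sigma$ be the covariance of $Z_k=(x_k,y_k)$. Let $\varsigma$ be the derivative in $t$ of the log-density of $Z_k$, which is a centered quadratic form. Then
\begin{equation}\label{e:deriv}
\frac{d}{dt}\E\phi=\E\Big[\phi\sum_k\varsigma(Z_k)\Big].
\end{equation}
Since $\|\Sigma^{-1}\|\le2$, we have $\E\varsigma^2=\frac12\tr[(\Sigma^{-1}\dot\Sigma)^2]\le4\|D\|_F^2$. This proves (i). For (ii), we find a kernel that is orthogonal to $\phi$ and whose first Hoeffding projection is $\varsigma$.

\emph{Integration by parts.} Take two distinct rows $Z=(x,y)$ and $Z'=(x',y')$. Let $\partial$ be the derivative at $\alpha=0$ along
\[
(y,y')\mapsto(y\cos\alpha+y'\sin\alpha,\ y'\cos\alpha-y\sin\alpha).
\]
For a matrix $M$, put
\[
F_M=x^*My+x'^*My',\qquad G_M=x^*My'-x'^*My .
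\]
Then $\partial F_M=G_M$ and $\partial G_M=-F_M$. The joint log-density of the rows is $F_P$ plus terms unchanged by the rotation, where $P=(I-\Theta\Theta^*)^{-1}\Theta$.

The rotation preserves $\phi$ and the Lebesgue measure. For a polynomial $\Phi$, we may therefore rotate the arguments of $\Phi$ and of the density in the integral $\E[\phi\Phi]$ without changing its value. Differentiating at $\alpha=0$ gives
\[
\E[\phi\,(\partial\Phi+\Phi G_P)]=0 .
\]
For a matrix $A$, set $u(Z,Z')=F_A-G_AG_P$, which is symmetric in $(Z,Z')$. Taking $\Phi=G_A$, and then $\phi\equiv1$ and $\Phi=G_A\Psi$, we obtain
\begin{equation}\label{e:ibp}
\E[\phi u]=0,\qquad \E[u\Psi]=\E[G_A\,\partial\Psi]\quad\text{for every polynomial }\Psi .
\end{equation}

\emph{Choice of $A$.} The map $A\mapsto\Theta A^*\Theta$ shrinks the Frobenius norm by a factor of at least $4$. Hence we can choose $A$ with
\[
A-\Theta A^*\Theta=D,\qquad \|A\|_F\le\tfrac43\|D\|_F .
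\]
We claim that $u_1(Z)=\E[u\mid Z]$ equals $\varsigma(Z)$. It is an even polynomial of degree at most two with mean zero, hence a centered quadratic form. For any quadratic form $v$, symmetry and \eqref{e:ibp} give
\[
2\,\E[u_1v(Z)]=\E\big[G_A\,\partial\{v(Z)+v(Z')\}\big].
\]
The right side vanishes if $v$ depends on $x$ alone or on $y$ alone. For $v=x^*My$, it equals
\[
\E[G_AG_M]=2\langle A,M\rangle-2\,\E[x^*A\Theta^*My]
=2\langle A-\Theta A^*\Theta,M\rangle=2\langle D,M\rangle .
\]
In each case $\E[u_1v]=\frac d{dt}\E v=\E[\varsigma v]$. So $u_1-\varsigma$ is orthogonal to itself, which proves the claim.

\emph{The remainder.} Write $u(Z,Z')=\varsigma(Z)+\varsigma(Z')+u_2(Z,Z')$. Summing the first identity in \eqref{e:ibp} over all pairs of rows gives
\[
\E\Big[\phi\sum_k\varsigma(Z_k)\Big]=-\frac1{\nu-1}\,\E\Big[\phi\sum_{k<l}u_2(Z_k,Z_l)\Big].
\]
The terms $u_2(Z_k,Z_l)$ are orthogonal, and $\binom\nu2\le(\nu-1)^2$. Thus \eqref{e:deriv} is at most $\|u_2\|_2$ in absolute value. Since $F_A$ is additive in the two rows, $u_2$ is an orthogonal projection of $-G_AG_P$.

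The vectors $x$ and $y'$ are independent and standard Gaussian, so
\[
\E(x^*My')^4=3\,\E|My'|^4\le9\|M\|_F^4 .
\]
Hence $\|G_M\|_4\le2\sqrt3\|M\|_F$. As $\|P\|_F\le\frac43\|\Theta\|_F$, it follows that
\[
\|u_2\|_2\le12\|A\|_F\|P\|_F\le22\|\Theta\|_F\|D\|_F .
\]
Integrating over $t$ proves (ii).
\end{proof}

We next put the model \eqref{e:pair} in this form. The value of a component at time $t$ corresponds to the function
\[
e_t(x)=|x|^{1/2-h}(e^{itx}-1)/(ix)\in L^2(\R).
\]
Given finitely many times in $[0,n]$, let $v_1,\dots,v_d$ be an orthonormal basis of the real span of the corresponding $e_t$. For a bounded, real and even $s$, put
\[
\Theta(s)=\Big(\int_\R s\,v_k\overline{v_l}\,dx\Big)_{k,l\le d}.
\]
This matrix is real and linear in $s$, and $\|\Theta(s)\|\le\sup|s|$. In these coordinates, which do not depend on $s$, the two components of \eqref{e:pair} have identity covariances and cross-covariance $\Theta(s)$.

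\begin{lemma}\label{l:HS}
Let $h\in[h_{\min},h_{\max}]$ and $\lambda=\max\{2h-1,0\}<1$. For every finite set of times in $[0,n]$,
\[
\|\Theta(s)\|_F^2\le Cn\int_\R s(x)^2\{1+(n|x|)^{-\lambda}\}\,dx .
\]
\end{lemma}

\begin{proof}
By Bessel's inequality, $\|\Theta(s)\|_F^2\le\int s^2\sum_k|v_k|^2$. The sum $\sum_k|v_k(x)|^2$ is the supremum of $|v(x)|^2$ over unit vectors $v$ in the complex span. Write such a vector as $v=|x|^{1/2-h}F$, where $F$ is the Fourier transform of a step function on $[0,n]$.

Choose a Schwartz function $\varphi$ with $\widehat\varphi=1$ on $[-1,1]$. Then $F(x)=\int n\varphi(n(x-y))F(y)\,dy$. By the Cauchy--Schwarz inequality,
\[
|F(x)|^2\le n^{2-2h}\int|\varphi(nx-w)|^2|w|^{2h-1}dw\le Cn^{2-2h}(1+n|x|)^{2h-1}.
\]
Hence $|v(x)|^2\le Cn\{1+1/(n|x|)\}^{2h-1}$, and the claim follows.
\end{proof}

\subsection{The perturbation}
Fix a smooth even $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-5,5]$, with $|\chi'|,|\chi''|\le1$. Fix a smooth $\ell$ on $(0,\infty)$ such that $\ell(y)=\log y$ for $y\le1/2$, $\ell(y)=0$ for $y\ge1$, and $\log y\le\ell(y)\le0$ in between. For $x_*\in(0,1]$, put
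\[
\eps=\eta x_*^\varpi,\qquad \zeta(x)=\exp\{\eps\,\ell(|x|/x_*)\}.
\]
Then
\begin{equation}\label{e:zeta}
0\le1-\zeta(x)\le\eps\log(x_*/|x|)\,\mathbf 1\{|x|\le x_*\}.
\end{equation}
With $w(y)=\log y-\ell(y)$, we can also write
\[
\zeta(x)=x_*^{-\eps}|x|^\eps\,\widetilde g(x),\qquad \widetilde g(x)=\exp\{-\eps\,w(|x|/x_*)\}.
\]

The function $w$ vanishes on $(0,1/2]$ and is at least $-\log2$. Moreover $|w(y)|\le Cy^\varpi$, and $yw'(y)$ and $y^2w''(y)$ are bounded. Consequently,
\[
|x^l(\widetilde g-1)^{(l)}(x)|\le C\eps(x/x_*)^\varpi=C\eta x^\varpi,\qquad 0<x\le1,\quad l=0,1,2,
\]
and the same holds for $\widetilde g^{\,2}$. For $x\ge1$, the function $\widetilde g(x)=(x/x_*)^{-\eps}$ lies in $[0,1]$, and its first two derivatives are $O(\eps)$. Also $\eps\log(1/x_*)\le\eta/\varpi$. So for small $\eta$, uniformly in $x_*$,
\begin{equation}\label{e:admissible}
\chi,\ \widetilde g,\ \widetilde g^{\,2}\text{ and }\chi\widetilde g\text{ satisfy (A2)},\qquad 1\le x_*^{-\eps}\le2 .
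\end{equation}
Finally, if $nx_*\ge1$, then Lemma~\ref{l:HS}, \eqref{e:zeta} and the substitution $x=x_*y$ give
\begin{equation}\label{e:small}
\|\Theta(s)\|_F^2\le Cnx_*\eps^{2i}\qquad\text{whenever }|s|\le(1-\zeta)^i,\quad i=1,2.
\end{equation}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\nu=\lfloor m/2\rfloor$, $\theta=\sqrt{Q/(2\nu)}$, $h=h_{\max}$ and $x_*=r_\delta^{1/\varpi}$. Take $\eta\le\bar\delta-\delta$ small enough for \eqref{e:admissible}. Put
\[
s_0(x)=\theta|x|^\delta\chi(x),\qquad
s_1(x)=s_0(x)\zeta(x)=\theta x_*^{-\eps}|x|^{\delta+\eps}\chi(x)\widetilde g(x).
\]
Since $\theta^2\le3Q/(2m)\le3\kappa/2$, we have $|s_i|\le25\theta\le1/2$. Form the process $(X,OY)$ of Example~\ref{ex:had} with $s=s_i$. If $m$ is odd, add an independent fractional Brownian motion with exponent $h$. By \eqref{e:RO} and \eqref{e:admissible}, for every orthogonal $O$ the spectrum lies in $\HH_m(Q,\delta)$ when $i=0$, and in $\HH_m(Q,\delta+\eps)$ when $i=1$.

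Let $\mathrm{TV}$ be the total variation distance between the two laws obtained by drawing $O$ from the Haar measure. The left side of \eqref{e:lower} is at least $1-\mathrm{TV}$. The distance $\mathrm{TV}$ is the supremum of the distances between finite-dimensional marginals, and the added component does not affect it. For any test, $\int\phi(X,OY)\,dO$ is invariant under rotations of $Y$. So Lemma~\ref{l:rot} gives
\begin{equation}\label{e:TV}
\mathrm{TV}^2\le C\sup\Big[\min\big\{\nu,\max_i\|\Theta(s_i)\|_F^2\big\}\,\|\Theta(s_1-s_0)\|_F^2\Big],
\end{equation}
with the supremum over finite sets of times. For $\nu=1$, the minimum is replaced by $1$.

Lemma~\ref{l:HS} gives $\|\Theta(s_i)\|_F^2\le Cn\theta^2$. Since $N\le n^2$ and $\varpi>1/2$, we have $nx_*\ge1$. Since $|s_1-s_0|\le\theta x_*^\delta(1-\zeta)$, the bound \eqref{e:small} gives
\[
\|\Theta(s_1-s_0)\|_F^2\le Cn\theta^2x_*^{2\delta+1}\eps^2=\frac{C\eta^2n\theta^2}{\max\{1,N\}} .
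\]
For $\nu\ge2$, we have $\min\{\nu,n\theta^2\}\,n\theta^2\le CN$. For $\nu=1$, we have $m\le3$ and hence $n\theta^2\le nQ\le3\max\{1,N\}$. In both cases $\mathrm{TV}\le C\eta$, which proves \eqref{e:lower} for small $\eta$. For an estimator $\delta^\dagger$, apply \eqref{e:lower} to the test $\mathbf 1\{\delta^\dagger\ge\delta+\eps/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:window}]
Here $C$ may depend on $b$. Use the same hypotheses, now with
\[
x_*=\max\{(nQ)^{-1/(2\varpi+2\delta+1)},\ (nQ/m)^{-1/(\varpi+2\delta+1)}\}\le1 .
\]
Define $\Theta(s)$ from the span of the functions $|x|^{1/2-h}\widehat\psi_i(x)/(ix)$. Then \eqref{e:TV} holds, without the supremum, for the laws of the window coefficients. The span has dimension at most $bn/a$, so
\[
\|\Theta(s)\|_F^2\le\frac{bn}{a}\,\sup\{s(x)^2:\ 1/(ba)\le|x|\le b/a\}.
\]
If $bax_*\le1$, then $s_0=s_1$ on this band and the two laws coincide. Otherwise $b/a\le b^2x_*$, so that $\|\Theta(s_i)\|_F^2\le Cn\theta^2x_*^{2\delta+1}$. By \eqref{e:zeta} and the inequality $\log^2y\le y$ for $y\ge1$,
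\[
\|\Theta(s_1-s_0)\|_F^2\le\frac{bn}a\,\theta^2x_*^{2\delta}\eps^2\log^2(bax_*)\le b^2n\theta^2x_*^{2\delta+1}\eps^2 .
\]
Therefore
\[
\mathrm{TV}^2\le C\eta^2\min\big\{nQ\,x_*^{2\varpi+2\delta+1},\ (nQ/m)^2x_*^{2(\varpi+2\delta+1)}\big\}=C\eta^2,
\]
and we conclude as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:factor}]
Let $k=\lceil\sqrt n\rceil$, $h=h_{\max}$ and $x_*=n^{-1/(2\varpi+1)}$. Under the alternative, give the first $k$ components the positive definite spectrum
\[
|x|^{1-2h}\big\{(\zeta-\zeta^2/2)I+(\zeta^2/2)\mathbf 1\mathbf 1^*\big\}.
\]
Under the null hypothesis, replace $\zeta$ by $1$. The other components are independent fractional Brownian motions with exponent $h$. Within the block, the alternative has
\[
h_q=h-\eps/2,\qquad h_{pq}=h-\eps,\qquad \delta_{pq}=\eps,\qquad \rho_{pq}=x_*^{-\eps}/2\qquad(p\ne q).
\]
For small $\eta$, (A1) holds, and (A2) follows from \eqref{e:admissible}. Under both hypotheses, $Q_f\ge k(k-1)/4\ge m/8$.

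A fixed orthogonal map turns the block into $k$ independent scalar processes under both hypotheses. Their spectral ratios have the form $1+s$. For $k-1$ of them $s=-(1-\zeta)^2$, and for the last one $|s|\le2(1-\zeta)$. At finitely many times, the two covariances can thus be written as $I$ and $I+\Delta$, where $\Delta$ is block diagonal with blocks $\Theta(s)$. Since $k\eps^2\le2$, the bound \eqref{e:small} gives
\[
\|\Delta\|_F^2\le Cnx_*(\eps^2+k\eps^4)\le C\eta^2 .
\]
When $\|\Delta\|_F\le1/2$, the Kullback--Leibler divergence is at most $\|\Delta\|_F^2/2$. Pinsker's inequality completes the proof.
\end{proof}

\section{Section \ref{s:est}}

\begin{proof}[Proof of Proposition~\ref{p:mom}]
Put $z_q(j,k)=d_q^\circ(j,k)/(\sigma_q2^{jh_q})$. The functions $\widehat\psi(2^j\cdot)$ have essentially disjoint supports, so distinct octaves are independent. This proves (iii). Within an octave,
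\begin{equation}\label{e:cov}
\E z_p(j,k)z_q(j,k')=\int e^{i(k-k')y}|\widehat\psi(y)|^2|y|^{-1-h_p-h_q}R_{pq}(2^{-j}y)\,dy .
\end{equation}
The integrand is supported in $\{1\le|y|\le2\}\subset[-\pi,\pi]$. By Parseval's identity and (A3), the covariance matrix of the array $(z_q(j,k))_{q\le m,\,k\le K}$ has operator norm at most $\Lambda_1=2\pi\Lambda\sup|\widehat\psi|^2$.

We have $\Gamma^\circ_{pq}(j,K)=2^{-h_p-2h_q}W_{pq}U_pV_q$, where
\[
W_{pq}=\frac1K\sum_{k=1}^Kz_p(j,k)z_q(j,k),\qquad
U_p=\Big(\frac1K\sum_{k=1}^Kz_p(j+1,k)^2\Big)^{-1/2},
\]
and $V_q$ is defined like $U_q$ at the octave $j+2$. The arrays $W$, $U$ and $V$ are independent.

To prove (i), let $\epsilon_j=L2^{(1-j)\varpi}\le1/2$ and $\mathcal I(h)=\int|\widehat\psi(y)|^2|y|^{-1-2h}dy\asymp1$. By \eqref{e:cov} and (A2), $\E W_{pq}$ equals $\rho_{pq}2^{-j\delta_{pq}}\mathcal I(h_{pq})$ times a factor in $[1-\epsilon_j,1+\epsilon_j]$.

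Let $\Sigma_p$ be the $K\times K$ matrix given by \eqref{e:cov} with $q=p$ and $R_{pp}\equiv1$. It does not depend on $j$. Let $\lambda_1,\dots,\lambda_K$ be its eigenvalues and set
\[
U_p^0=\Big(\frac1K\sum_{k=1}^K\lambda_kZ_k^2\Big)^{-1/2},\qquad Z_k\ \text{i.i.d.\ standard normal}.
\]
The $\lambda_k$ are at most $\Lambda_1$ and have average $\mathcal I(h_p)$, so at least $cK$ of them exceed $c$. A chi-square variable with $l>4$ degrees of freedom has inverse second moment $1/\{(l-2)(l-4)\}$. Hence $\E(U_p^0)^4\le C$ for $K\ge K_0$. Jensen's inequality gives $\E U_p^0\ge c$.

The covariance of $(z_p(j+1,k))_{k\le K}$ lies between $(1-\epsilon_j)\Sigma_p$ and $(1+\epsilon_j)\Sigma_p$, and its ordered eigenvalues obey the same bounds. So $U_p$ can be coupled with $U_p^0$ in such a way that
\[
(1+\epsilon_j)^{-1/2}\le U_p/U_p^0\le(1-\epsilon_j)^{-1/2}.
\]
The same holds for $V_p$. In particular, $\E U_p^4+\E V_p^4\le C$. Statement (i) follows with
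\[
\omega_{pq}(K)=2^{-h_p-2h_q}\mathcal I(h_{pq})\,\E U_p^0\,\E U_q^0,\qquad
\frac{1-\epsilon_j}{1+\epsilon_j}\le\vartheta_{pq}\le\frac{1+\epsilon_j}{1-\epsilon_j}.
\]

To prove (ii), recall the Gaussian Poincar\'e inequality: $\Var F(Z)\le\|\Sigma\|\,\E|\nabla F(Z)|^2$ for a Gaussian vector $Z$ with covariance $\Sigma$. The $U_p$ are functions of disjoint sets of coordinates, and $|\nabla U_p|^2=U_p^4/K$. Therefore
\begin{equation}\label{e:poincare}
\Var(v^*U)\le C|v|^2/K,\qquad v\in\R^m,
\end{equation}
and likewise for $V$. To handle the singularity of $U_p$, add a positive number to $U_p^{-2}$ and let it tend to zero.

Absorb the factors $2^{-h_p-2h_q}$ into $A$ and set its diagonal to zero. We must bound the variance of $F=\sum A_{pq}W_{pq}U_pV_q$. Given $(U,V)$, this is a Gaussian quadratic form, so
\[
\E\Var(F\mid U,V)\le\frac{2\Lambda_1^2}K\sum_{p,q}A_{pq}^2\,\E U_p^2\,\E V_q^2\le\frac CK\|A\|_F^2 .
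\]
Next, $\E[F\mid U,V]=U^*MV$ with $M_{pq}=A_{pq}\E W_{pq}$. Conditioning on $V$ and using \eqref{e:poincare},
\[
\Var(U^*MV)\le\frac CK\big(\E|MV|^2+|M^*\E U|^2\big).
\]
Since $\|\E W\|\le\Lambda_1$, the rows and columns of $\E W$ have Euclidean norm at most $\Lambda_1$. By the Cauchy--Schwarz inequality,
\[
\E|MV|^2\le\Lambda_1^2\sum_{p,q}A_{pq}^2\,\E V_q^2\le C\|A\|_F^2 .
\]
The term $|M^*\E U|^2$ is bounded in the same way. This proves (ii).
\end{proof}

It suffices to prove Theorems~\ref{t:upper} and \ref{t:test} along an arbitrary sequence of spectra in the relevant classes. The procedures do not use $Q$, and $r_\delta$ decreases in $Q$. So from now on we take $Q=Q_f$. Then $N\to\infty$, and $N\le Cn^2$ by Remark~\ref{r:class}.

Put $\mu_j=\E T_j^\circ$ and $\mu_j'=\E T_j'^{\circ}$. For large $n$ and $j\le J$, we have $n_j\asymp2^{-j}n$ and $n_j\ge K_0$. Proposition~\ref{p:mom}(i) and (iii) give
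\begin{equation}\label{e:mu}
\begin{aligned}
\mu_j&=\sum_{p\ne q}w_{pq}\,2^{-j\delta_{pq}}\,\vartheta_{pq}(j,n_j),\\
\mu_j'&=\sum_{p\ne q}w_{pq}\,2^{-(j+1)\delta_{pq}}\,\vartheta_{pq}(j+1,n_j).
\end{aligned}
\end{equation}
The weights $w_{pq}=\rho_{pq}\,\omega_{pq}(n_j)\,\E\Gamma^\circ_{pq}(j_0,n_{j_0})$ lie in $[c\rho_{pq}^2,C\rho_{pq}^2]$, and they are the same in both lines.

\begin{lemma}\label{l:event}
Assume \eqref{e:regime}. Let $j_*\in[0,\log_2N]$ be nonrandom, and fix $t\ge1$. With probability at least $1-C/t^2-o(1)$,
\begin{equation}\label{e:event}
|T_j-\mu_j|+|T_j'-\mu_j'|\le t\,(1+|j-j_*|)\,2^{j/2}\,Q/\sqrt N\qquad\text{for all }j_1\le j\le J.
\end{equation}
On this event, $T_{j_1}\asymp Q$ and $\widehat\tau\asymp Q/\sqrt N$ for large $n$.
\end{lemma}

\begin{proof}
Write $\Gamma_0=\Gamma^\circ(j_0,n_{j_0})$ and $\Gamma_1=\Gamma^\circ(j,n_j)$. Proposition~\ref{p:mom} gives $\|\E\Gamma_i\|_F^2\le CQ$ and $\E\|\Gamma_0\|_F^2\le C(Q+m^2/n)$. Conditioning on $\Gamma_0$,
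\[
\Var T_j^\circ\le\frac C{n_j}\E\|\Gamma_0\|_F^2+\frac Cn\|\E\Gamma_1\|_F^2
\le C2^j\Big(\frac Qn+\frac{m^2}{n^2}\Big)\asymp\frac{2^jQ^2}N .
\]
The same bound holds for $T_j'^{\circ}$. Since $\sum_j(1+|j-j_*|)^{-2}\le C$, Chebyshev's inequality proves \eqref{e:event} for the $\circ$ statistics, with $t/2$ in place of $t$, outside an event of probability $C/t^2$.

It remains to restrict the integrals to $[0,n]$. At most $mn$ coefficients are used, and they satisfy $2^jk\le n/4$ and $2^j\le8n^\xi$. At times outside $[0,n]$, the argument of $\psi$ in \eqref{e:d} is thus at least $n^{1-\xi}/32$ in absolute value. Also $\|B_q(t')\|_2\le C\sigma_q|t'|^{h_q}$ for all $t'$. As $\psi$ is a Schwartz function, the restriction changes each $z_q(j,k)$ by $O(n^{-b})$ in $L^2$, uniformly and for every fixed $b$.

By Markov's inequality and $m\le n^\gamma$, the following holds for every fixed $b$ with probability tending to one. All these changes are at most $n^{-b}$, and all the $|z_q(j,k)|$, $U_p$ and $V_q$ in use are at most $n^{\gamma+1}$. On this event, each $1/U_p$ and $1/V_q$ changes by at most $n^{-b}$. For large $b$, each statistic in \eqref{e:T} then changes by at most $n^{b_0-b}$, where $b_0$ depends only on $\gamma$. Since $Q/\sqrt N\ge m/n$, taking $b$ large enough proves \eqref{e:event}.

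Finally, $\mu_{j_1}\asymp Q$ by \eqref{e:mu}, and the bound \eqref{e:event} at $j_1$ is $o(Q)$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Define $j_*$ by $2^{j_*(\varpi+\delta+1/2)}=\sqrt N$, so that $r_\delta=2^{-j_*\varpi}\to0$. Then $j_*\to\infty$. Also $J-j_*\to\infty$, because $N\le Cn^2$ and $\xi>2/(2\varpi+1)$. By \eqref{e:mu},
\begin{equation}\label{e:ratio}
\mu_j\asymp\mu_j'\asymp Q2^{-j\delta},\qquad |\log_2(\mu_j/\mu_j')-\delta|\le C2^{-j\varpi}.
\end{equation}

Work on the event of Lemma~\ref{l:event}, and fix $b\ge1$. For $j_1\le j\le j_*+b$,
\begin{equation}\label{e:rel}
\Big|\frac{T_j}{\mu_j}-1\Big|+\Big|\frac{T_j'}{\mu_j'}-1\Big|
\le Ct(1+|j-j_*|)\,2^{(j-j_*)(\delta+1/2)}\,r_\delta\le C_b\,t\,r_\delta .
\end{equation}
This is at most $1/2$ for large $n$. For these $j$, it follows that
\[
\frac{T_j}{2^{j(\varpi+1/2)}\widehat\tau}\asymp2^{(j_*-j)(\varpi+\delta+1/2)},
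\]
with constants that do not depend on $b$ or $t$. We can therefore fix $b$ so that this ratio exceeds $1$ for $j<j_*-b$ and is below $1$ at $j=\lfloor j_*+b\rfloor$. Then $|\widehat\jmath-j_*|\le b$, so $2^{-\widehat\jmath\varpi}\asymp r_\delta$.

Applying \eqref{e:ratio} and \eqref{e:rel} at $\widehat\jmath$ gives $|\widehat\delta-\delta|\le Ct\,r_\delta$. Choose $t$ so that the term $C/t^2$ in Lemma~\ref{l:event} is at most $\beta$, and let $z$ be a large enough multiple of $t$.
\end{proof}

\section{Section \ref{s:test}}

\begin{proof}[Proof of Theorem~\ref{t:test}]
Define $j_*$ by $2^{j_*(\varpi+1/2)}=\sqrt N$, so that $r_0=2^{-j_*\varpi}$. As before, $j_*\to\infty$ and $J-j_*\to\infty$. Choose $t$ as in the previous proof, and work on the event of Lemma~\ref{l:event}. Since $T_{j_1}/\widehat\tau\asymp\sqrt N$, we have
\[
|\widetilde\jmath-j_*|\le C,\qquad 2^{\widetilde\jmath/2}\,\widehat\tau\asymp Qr_0 .
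\]
By \eqref{e:mu} and \eqref{e:event},
\begin{equation}\label{e:diff}
\Big|T_{\widetilde\jmath}-T'_{\widetilde\jmath}-\sum_{p\ne q}w_{pq}\,2^{-\widetilde\jmath\delta_{pq}}(1-2^{-\delta_{pq}})\Big|\le Ct\,Qr_0 .
\end{equation}
Under fractal connectivity the sum vanishes. So $\phi_z=0$ when $z$ is a large enough multiple of $t$, which proves the bound on the level.

Under the alternative, every term of the sum is nonnegative, and it is at least $c\rho_{pq}^2\,\delta_{pq}2^{-j_*\delta_{pq}}$. The function $y\mapsto y2^{-j_*y}$ is log-concave, so its minimum on $[Mr_0,\bar\delta]$ is attained at an endpoint. At the left endpoint it is asymptotic to $Mr_0$, since $j_*r_0\to0$. At the right endpoint it equals $\bar\delta\,r_0^{\bar\delta/\varpi}$, which exceeds $Mr_0$ for large $n$ because $\bar\delta<\varpi$.

The sum in \eqref{e:diff} is therefore at least $c\pi_0MQr_0$ for large $n$. If $M$ is a large enough multiple of $(z+t)/\pi_0$, then $\phi_z=1$ on the event of Lemma~\ref{l:event}. This proves the bound on the power.
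\end{proof}

\end{document}
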